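# The Cost of Being a Complete Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed submanifold of $\mathbb R^n$ with trivial normal bundle can be approximated by components of a real algebraic complete intersection. In codimension at least six, we determine how the required degree and condition number grow in terms of the reach $\tau$. In dimension at most four, both are polynomial in $1/\tau$. In every dimension at least five, both are $\exp(\Theta(\tau^{-n}))$ in the worst case. In dimension five the lower bound holds for every complete intersection that has a component homotopy equivalent to the manifold, and at fixed reach it is doubly exponential in $n$. The lower bounds follow from an inequality of Thom–Milnor type for a twisted signature invariant.

## 1. Introduction and Motivation

A test of the manifold hypothesis begins with a choice of hypothesis class. Fefferman, Mitter and Narayanan [FMN] use manifolds with bounds on volume and reach. Following the algebraic formulation of [LRST], Tamai [Tam] uses real complete intersections with bounds on degree and condition number, and obtains an effective test. A bound on the condition number gives a lower bound on the reach, so the algebraic hypothesis implies the geometric one.

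To interpret a rejection by the algebraic test, one needs the converse: *which degree and condition number are enough to describe a manifold of given reach?* The normal bundle must be trivial, and by Seifert's theorem [Sei] this is the only qualitative restriction. For hypersurfaces, Lerario and Stecconi [LS] proved that degree and condition number $O(\tau^{-2})$ suffice.

We show that there is no polynomial bound in high codimension, and that the failure starts exactly in dimension five. In that dimension the obstruction depends only on the homotopy type of the manifold. To our knowledge, no superpolynomial lower bound in Seifert's theorem was previously known.

### 1.1. The Main Result: Degree and Condition Number versus Reach

We use the definitions of [Tam] on the disk $D_2^n$ of radius two. For $F:D_2^n\to\mathbb R^{n-l}$, with derivatives measured in operator norm, put
$$\delta(F)=\min_{x}\sqrt{\|F(x)\|^2+\sigma_{\min}(\operatorname{Jac}F(x))^2},\qquad K(F)=\frac{\|F\|_{C^2}}{\delta(F)}.$$
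The class $\mathcal H_n(l,d,k)$ consists of the sets $Z(P)\cap D_2^n$ that meet the open disk, where $P$ is a system of $n-l$ polynomials of degree at most $d$ with $K(P)\le k$.

Let $\mathcal G_n(l,\tau)$ be the class of closed smooth $l$-dimensional submanifolds of $D_1^n$ with reach at least $\tau$ and trivial normal bundle. We say that $Z$ *fits* $M\in\mathcal G_n(l,\tau)$ if some union of components of $Z$ is a graph $\{x+\nu(x):x\in M\}$, where $\nu$ is a normal field with $\|\nu\|\le\tau/4$ and $\|D\nu\|\le1/2$.

**Theorem 1.1.** *Let $l\ge1$ and $n\ge l+6$. There are $c,C>0$, depending only on $n$, such that the following holds for all sufficiently small $\tau$.*

1. *If $l\le4$, every $M\in\mathcal G_n(l,\tau)$ is fitted by some $Z\in\mathcal H_n(l,d,k)$ with $d,k\le\tau^{-C}$.*
2. *If $l\ge5$, every $M\in\mathcal G_n(l,\tau)$ is fitted by some $Z\in\mathcal H_n(l,d,k)$ with $d,k\le\exp(C\tau^{-n})$.*
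3. *If $l\ge5$, there is $M\in\mathcal G_n(l,\tau)$ such that, whenever $Z\in\mathcal H_n(l,d,k)$ fits $M$,*
$$d\ge\exp(c\tau^{-n})\qquad\text{and}\qquad k\ge\exp(c\tau^{-n}).$$
*For $l=5$, both inequalities hold as soon as a component of $Z$ is homotopy equivalent to $M$.*

Thus neither parameter can compensate for the other. We do not treat codimension below six, and we prove the statement about homotopy types only for $l=5$.

The lower bound comes from comparing two theorems. Let $\Gamma$ be the graph with two vertices joined by three edges. To a closed oriented stably parallelizable $5$-manifold $Z$ and a map $\varphi:Z\to\Gamma$ we attach a homotopy invariant $\rho(Z,\varphi)\in\mathbb Z$.

**Theorem 1.2.** *There is an absolute constant $C$ with the following property. If a closed $5$-manifold $Z$ is a component of a member of $\mathcal H_N(5,d,k)$, then for every $\varphi$,*
$$|\rho(Z,\varphi)|\le(2d)^{CN}\qquad\text{and}\qquad|\rho(Z,\varphi)|\le(2Nk)^{CN}.$$

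**Theorem 1.3.** *For each $j\ge1$ there are a closed connected smooth $5$-manifold $M_j\subset\mathbb R^{11}$ with trivial normal bundle and a map $\varphi_j:M_j\to\Gamma$ such that, with absolute constants,*
$$\operatorname{reach}(M_j)\ge c,\qquad\operatorname{vol}(M_j)\le Cj,\qquad|\rho(M_j,\varphi_j)|=32\cdot3^j.$$
*The fundamental group and the homology groups of $M_j$ do not depend on $j$.*

In particular, the obstruction is invisible to bounds on Betti numbers. We record two consequences for testing. The first concerns the regime $n\to\infty$ studied in [Tam].

**Corollary 1.4.**

1. *There are absolute constants $\tau_0,c>0$ such that, for all large $n$, some $M\in\mathcal G_n(5,\tau_0)$ has the following property. If $Z\in\mathcal H_n(5,d,k)$ has a component homotopy equivalent to $M$, then $d,k\ge\exp(e^{cn})$.*
2. *Fix $n\ge11$, and let $X$ be uniformly distributed on the $5$-manifold of Theorem 1.1(3). There is $c=c(n)>0$ such that, for $1/\tau\le k\le\exp(c\tau^{-n})$, every $d$ and every $Z\in\mathcal H_n(5,d,k)$,*
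$$\mathbb E[\operatorname{dist}(X,Z)^2]\ge c\,\tau^{n-5}k^{-7}.$$

So, unless $k$ is exponentially large, the algebraic hypothesis fails at polynomially small tolerance for noiseless data on a manifold with trivial normal bundle.

### 1.2. Part I: The Invariant and the Examples

The invariant $\rho$ is the signature of a null-cobordism with coefficients in a symplectic local system. Twisted signatures and their boundary defects are classical [Mey, Neu]. The related $L^2$ defects are bounded linearly by the size of the manifold [CG, Cha, LW]. Theorem 1.3 shows that $\rho$ can be exponentially larger. Its proof attaches a family of K3 surfaces to the end of a mapping telescope. Telescopes are a known source of exponential growth in quantitative topology, as in [FK].

The main step is a localization formula, Theorem 4.1. It expresses $\rho(Z,\varphi)$ through the ordinary signature of a $4$-manifold whose boundary has size comparable to that of $Z$, *however complicated $\varphi$ is*. The proof combines sublagrangian reduction [Bal], a sheaf model related to the one for the Maslov index in [Tho], and the action of $SL_2$ on a tree [Ser].

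### 1.3. Part II: Degree and Condition Number Bounds

The equations of a complete intersection give it a framing of controlled algebraic complexity. The boundary of the $4$-manifold above inherits such a framing, and this bounds the signature. Here we adapt methods of Ferry and Weinberger [FW] and of Chambers, Dotterrer, Manin and Weinberger [CDMW], together with Thom's use of signatures of generic fibres [MS, §20]. The same homotopy lemma gives the upper bounds in Theorem 1.1.

## 2. Preliminaries

Constants $c,C>0$ may change from line to line. All maps are continuous, and $I=[0,1]$.

### 2.1. Semialgebraic Sets of Polynomial Size

Fix a size parameter $V\ge2$. A semialgebraic set is *small* if it lies in a Euclidean space of bounded dimension and is described by at most $V^C$ polynomials of degree at most $V^C$. The coefficients are arbitrary real numbers. A map is small if its graph is small. In each statement, the constants in the conclusion depend only on those in the hypothesis.

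We use the following standard facts [BPR, Chapters 5, 11 and 14].

- Smallness is preserved by first-order constructions of bounded length, by unions of $V^C$ sets, and by taking connected components.
- A compact small set has a small triangulation with at most $V^C$ simplices, compatible with boundedly many given small subsets.
- Eliminating $O(N)$ existential variables from one equation of degree $O(d)$, with boundedly many free variables, gives a set that is small for $V=(2d)^N$.

By Crofton's formula, the image of a simplex under a small map to a fixed compact polyhedron has volume at most $V^C$, counted with multiplicity.

For a vertex $v$ of a simplicial complex, $\operatorname{St}(v)$ is the closed set where the barycentric coordinate of $v$ is maximal. A family of these sets has a common point exactly when the vertices span a simplex.

**Lemma 2.1.** *Fix a compact smooth semialgebraic manifold $Q$ with a sufficiently fine semialgebraic triangulation. Let $h:X\to Q$ be small, with $X$ compact. There is a small homotopy from $h$ to a map $f$ that is simplicial for a small triangulation of $X$. The homotopy is stationary on the preimage under $h$ of each vertex, and $f(x)$ and $h(x)$ lie in a common star.*

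*Proof.* Triangulate $X$ compatibly with all the sets $h^{-1}(v)$ and $h^{-1}(\operatorname{St}(v))$. Send the barycentre of each simplex $\sigma$ to a vertex $v_\sigma$ with $h(\sigma)\subset\operatorname{St}(v_\sigma)$. For a flag $\sigma_0<\dots<\sigma_r$, all the sets $\operatorname{St}(v_{\sigma_i})$ contain $h(\sigma_0)$. So we obtain a simplicial map $f$ on the barycentric subdivision. On the simplex of this flag, $f$ and $h$ take values in the star of $v_{\sigma_r}$. Join their values by a segment and apply the nearest point projection to $Q$. ∎

### 2.2. Framings and Signatures

In Sections 2–4 and 6, a *manifold* is a compact oriented semialgebraic homology manifold, possibly with boundary. This includes triangulated smooth manifolds.

A *framing* of a closed manifold $X$ is a semialgebraic open embedding $X\times\mathbb R^q\to S^m$. When there is a boundary, it is a semialgebraic open embedding $X\times\mathbb R^q\to S^m\times[0,1)$ under which $S^m\times0$ pulls back to $\partial X\times\mathbb R^q$. One may always increase $q$. Collapsing the complement of the image gives a semialgebraic map to $S^q$ with generic fibre $X$. Conversely, generic fibres of such maps are framed manifolds, by Hardt's triviality theorem [BPR, Chapter 9].

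Let $(X,\partial X)$ be a Poincaré pair of dimension $2r$. Let $E$ be a local system over an ordered field with a nondegenerate $(-1)^r$-symmetric form. We write $\operatorname{sign}(X;E)$ for the signature of the cup product form on $H^r(X,\partial X;E)$. It is additive under gluing along boundary components (Novikov additivity).

Put $\mathcal O=\mathbb R[[s]]$ and $\mathbb K=\mathbb R((s))$, ordered so that $s$ is positive and infinitesimal.

**Lemma 2.2.** *Let $L$ be a bounded complex of finitely generated free $\mathcal O$-modules and $b:L\otimes L\to\mathcal O[-2r]$ a chain map. Suppose that $b$ is symmetric on $H^r(L\otimes\mathbb K)$, and that $b(x,y)=(-1)^{r+|x||y|}b(y,x)$ on $H^*(L/s)$. Let $\kappa$ be the dimension of the radical of $b$ on $H^*(L/s)$. Then the signatures on $H^r(L\otimes\mathbb K)$ and $H^r(L/s)$ differ by at most $\kappa$.*

*Proof.* Remove contractible summands, so that the differential $\delta$ vanishes modulo $s$. Symmetrize $b$, which changes neither of the pairings in the statement. Let $\kappa_i$ be the part of $\kappa$ in degree $i$. The signatures on $L^r\otimes\mathbb K$ and $L^r/s$ differ by at most $\kappa_r$.

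Over $\mathbb K$, the space $B=\delta L^{r-1}$ is isotropic, so $B^\perp$ and $L^r$ have the same signature. The differential maps $B^\perp$ into the kernel of the pairing of $L^{r+1}$ with $L^{r-1}$. That kernel has dimension at most $\kappa_{r+1}$. Hence the cocycles have codimension at most $\kappa_{r+1}$ in $B^\perp$, and restricting to them changes the signature by at most $\kappa_{r+1}$. ∎

# Part I. The Invariant and the Examples

## 3. A Twisted Signature Invariant

### 3.1. The Local System

Regard $\Gamma$ as a spine of an oriented torus with one hole, $\Sigma_0$. At each vertex, number the three edges by $\mathbb Z/3$ in cyclic order. Let $\omega$ be the determinant form, and choose $e_1,e_2,e_3\in\mathbb R^2$ with sum zero and $\omega(e_i,e_{i+1})=1$.

Define a local system $E$ on $\Gamma$ with fibre $\mathbb K^2$ at each vertex. Orient each edge. If it runs from $q$, where its number is $j$, to $p$, where its number is $i$, let parallel transport be
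$$e_{j+1}\mapsto s^{-1}e_i,\qquad e_j\mapsto-s\,e_{i+1}.$$
This preserves $\omega$. The inverse has the same form up to an overall sign.

Let $T$ be the universal cover of $\Gamma$, a trivalent tree, and let $\mathbb F=\pi_1\Gamma$. Over $T$, identify all fibres with one plane, also written $E$. Each vertex $p$ then carries vectors $e_i^p$ and the $\mathcal O$-lattice $\Lambda_p$ that they span. For adjacent vertices as above and $x\in\mathcal O$,
$$x\,e_j^q+e_{j+1}^q=\pm s^{-1}\big(e_i^p-s^2x\,e_{i+1}^p\big).\tag{1}$$
A line $\lambda\subset E$ *points along* the edge $i$ at $p$ if $\lambda\cap\Lambda_p$ reduces to $\mathbb Re_i^p$ modulo $s$.

**Lemma 3.1.** *For each end $\xi$ of $T$ there is a unique line $\lambda_\xi$ that points towards $\xi$ at every vertex. If $q$ lies on the ray from $p$ to $\xi$, then*
$$\lambda_\xi\cap\Lambda_p=s^{\operatorname{dist}(p,q)}(\lambda_\xi\cap\Lambda_q).\tag{2}$$

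*Proof.* Take a ray $p_0,p_1,\dots$ towards $\xi$. The lines that do not point backwards at $p_m$ form a disk with coordinate $x\in\mathcal O$, as on the left of (1). By (1), they point forwards at $p_{m-1}$. So the disks are nested, and each inclusion contracts by $s^2$. Since $\mathcal O$ is complete, their intersection is one line. It is independent of $p_0$, because any two rays to $\xi$ eventually coincide. Formula (2) also follows from (1). ∎

The assignment $\xi\mapsto\lambda_\xi$ is injective and $\mathbb F$-equivariant. Three distinct ends have a *median*, the unique vertex $p$ at which they lie in three different branches. Their lines contain vectors $a_i\in\Lambda_p$ with
$$a_1+a_2+a_3=0,\qquad a_i\equiv e_i^p\pmod{s\Lambda_p}.$$
We call this a *basic relation*. It is unique up to a factor in $1+s\mathcal O$, and $\omega(a_1,a_2)\in1+s\mathcal O$.

### 3.2. Definition and Homotopy Invariance

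**Definition 3.2.** Let $Z=\partial W$ be a $5$-manifold, and suppose that $\varphi:Z\to\Gamma$ extends to $W$. Put
$$\rho(Z,\varphi)=\operatorname{sign}(W;E),$$
where $E$ is pulled back by the extension.

Every stably parallelizable $Z$ has such a $W$, since $\Omega_5^{\mathrm{fr}}(\Gamma)=\pi_5^s\oplus(\pi_4^s)^2=0$.

**Proposition 3.3.** *The number $\rho(Z,\varphi)$ is independent of $W$ and of the extension. It is invariant under oriented homotopy equivalences over $\Gamma$.*

*Proof.* Glue two null-cobordisms along the mapping cylinder of the equivalence. This gives a finite $6$-dimensional Poincaré complex $X$ over $\Gamma$. By additivity, we must show that $\operatorname{sign}(X;E)=0$.

Since $E$ is defined over $\mathbb R[s,s^{-1}]$, we may replace $s$ by a small positive real number. The group $SL_2(\mathbb R)$ is generated by elementary matrices. So a polynomial path $E_t$ of symplectic local systems on $\Gamma$ joins this one to the trivial one. Apply Lemma 2.2 with parameter $\pm(t-t_0)$. Here $\kappa=0$ by Poincaré duality, so $\operatorname{sign}(X;E_t)$ is locally constant in $t$. For the trivial system, $H^3(X;\mathbb R)\otimes\mathbb Re_1$ is a Lagrangian, and the signature is zero. ∎

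## 4. Localization of the Signature

Let $W$ be a triangulated $6$-manifold with a map to $\Gamma$, and let $\widetilde W$ be the induced $\mathbb F$-cover. Label its vertices equivariantly by distinct ends $\xi(v)$ of $T$. This is possible because there are uncountably many free orbits of ends.

For a simplex $\sigma$ of $\widetilde W$, let $\operatorname{Br}(\sigma)$ be the set of medians of triples of its labels. If $\sigma$ has $|\sigma|\ge2$ vertices, then $|\operatorname{Br}(\sigma)|=|\sigma|-2$, because $T$ is trivalent.

Each vertex $p$ of $T$ defines a simplicial map $\widetilde W\to\Delta^2$, which sends $v$ to the number of the branch at $p$ containing $\xi(v)$. Let $Y_p$ be its fibre over the barycentre. Rescaling the barycentric coordinates in each branch identifies the preimage of the open triangle with $Y_p\times\operatorname{int}\Delta^2$. Put
$$Y=Y_{p_0}\sqcup Y_{p_1},$$
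where $p_0,p_1$ represent the two vertices of $\Gamma$. A simplex $\sigma$ of $W$ contributes $\max(|\sigma|-2,0)$ convex cells to $Y$. Therefore:

- $Y$ is a compact oriented $4$-manifold, with a local homeomorphism $Y\times\mathbb R^2\to W$ that preserves boundaries;
- $\partial Y$ has at most four cells for each simplex of $\partial W$.

**Theorem 4.1.** *There are signs $\epsilon_i$, one for each component $Y_i$ of $Y$, such that*
$$\Big|\operatorname{sign}(W;E)-\sum_i\epsilon_i\operatorname{sign}(Y_i)\Big|\le\dim H^*(\partial Y;\mathbb R).$$

*Proof.* We construct a self-dual sheaf over $\mathcal O$. Over $\mathbb K$ it computes the twisted signature, and modulo $s$ it is the constant sheaf on $Y$.

**I) Lattices of relations.** Write $\lambda_v=\lambda_{\xi(v)}$ and put
$$R(\sigma)=\ker\Big(\bigoplus_{v\in\sigma}\lambda_v\to E\Big).$$
Let $R_{\mathcal O}(\sigma)$ be the $\mathcal O$-span of the basic relations of the triples in $\sigma$. These span $R(\sigma)$ over $\mathbb K$, so $R_{\mathcal O}(\sigma)$ is free of rank $|\operatorname{Br}(\sigma)|$.

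We claim that two basic relations with the same median $p$ agree modulo $sR_{\mathcal O}(\sigma)$. It suffices to compare triples $(u,v,w)$ and $(u,v,w')$. Normalize the two relations so that their $u$-components agree. The difference is a relation among $v,w,w'$. The median $q$ of this triple lies strictly beyond $p$ on the ray to $\xi(w)$. Comparing $w$-components and using (2), the difference is a unit times $s^{\operatorname{dist}(p,q)}$ times a basic relation. This proves the claim. Counting ranks gives
$$R_{\mathcal O}(\sigma)/s=\mathbb R^{\operatorname{Br}(\sigma)},\tag{3}$$
compatibly with inclusions of faces.

**II) The reduced sheaf.** We work on $W^\circ=W\setminus\partial W$ and describe sheaves equivariantly on its cover. Let $\sigma(x)$ be the set of vertices whose barycentric coordinates at $x$ are maximal, and let $\operatorname{St}^\circ(v)=\{x:\sigma(x)=\{v\}\}$. Using extension by zero, put
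$$\mathcal I=\bigoplus_v(\lambda_v)_{\operatorname{St}^\circ(v)},\qquad\mathcal Q=\bigoplus_v(E/\lambda_v)_{\operatorname{St}(v)}.$$
Since the lines are distinct, there is an exact sequence
$$0\to\mathcal I\to E\to\mathcal Q\to\mathcal S\to0.\tag{4}$$
The form $\omega$ identifies the stalk $\mathcal S_x$ with $R(\sigma(x))^*$. Let $\mathcal S_{\mathcal O}\subset\mathcal S$ be the subsheaf with stalks $\operatorname{Hom}(R_{\mathcal O}(\sigma(x)),\mathcal O)$.

Rescaling coordinates in each branch also identifies $Y_p$ with $\{x:p\in\operatorname{Br}(\sigma(x))\}$. Let $\pi:Y^\circ\to W^\circ$ be the resulting finite map. By (3),
$$\mathcal S_{\mathcal O}/s=\pi_*\mathbb R_{Y^\circ}.\tag{5}$$

**III) The pairing.** Let $\mathbb D$ denote derived sheaf Hom into the constant sheaf. Up to a shift, this is Verdier duality on $W^\circ$ [KS]. Near $x$, the space is a product of an open piece of the simplex $\sigma(x)$ with another factor. The sets $\operatorname{St}(v)$ are given by convex cones in the first factor. Consequently $\mathbb D$ exchanges $\mathcal I$ and $\mathcal Q$. Under $\mathbb DE\cong E$ it exchanges the first two maps of (4), up to sign.

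Put $\mathcal A=E/\mathcal I$ and $\mathcal B=\mathbb D\mathcal A$. Then
$$\mathcal A\simeq[\mathcal Q\to\mathcal S],\qquad\mathcal B\simeq[E\to\mathcal Q],$$
both in degrees $0$ and $1$. There are natural maps
$$\mathcal B\xrightarrow{\,i\,}E\xrightarrow{\,j\,}\mathcal A,\qquad\mathcal B\xrightarrow{\,t\,}\mathcal S[-1]\xrightarrow{\,\partial\,}\mathcal A,$$
and $i$ is dual to $j$. The two composites agree up to sign, since the identity of $\mathcal Q$ is a chain homotopy between them.

Dualizing $0\to\mathcal A\to\mathcal Q\to\mathcal S\to0$ gives a triangle $\mathcal I\to\mathcal B\to\mathbb D\mathcal S[1]$. Its first map is an isomorphism on $\mathcal H^0$. Hence $\mathbb D\partial=\beta[-1]\circ t$ for a canonical isomorphism
$$\beta:\mathcal S\to\mathbb D\mathcal S[2].$$

The stars are cones, and $W$ is a homology manifold with boundary. So $H_c^*(W^\circ;\mathcal I)$ is concentrated in degree $6$, and $H_c^*(W^\circ;\mathcal Q)$ in degree $0$. Therefore $i$ and $t$ give isomorphisms
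$$H_c^3(E)\cong H_c^3(\mathcal B)\cong H_c^2(\mathcal S).$$
For $x,y\in H_c^3(\mathcal B)$ we have, with fixed signs,
$$\langle ix,iy\rangle=\pm\langle x,jiy\rangle=\pm\langle x,\partial ty\rangle=\pm\langle\beta tx,ty\rangle.$$
Thus the form defined by $\beta$ on $H_c^2(\mathcal S)$ is symmetric and has signature $\pm\operatorname{sign}(W;E)$.

**IV) Integrality.** Let $\mathcal T=\mathbb D\mathcal S_{\mathcal O}[2]$, with duality taken over $\mathcal O$. By (5) and Poincaré duality on $Y^\circ$, its derived reduction modulo $s$ is $\pi_*\mathbb R_{Y^\circ}$, in degree zero. By Nakayama's lemma, $\mathcal T$ is a sheaf with free stalks. It is a lattice in $\mathbb D\mathcal S[2]$.

Call $x$ *simple* if $|\sigma(x)|=3$. At such a point take a basic relation $(a_1,a_2,a_3)$. Near $x$, the sequence (4) is obtained by extension of scalars from the real plane $\mathbb Ra_1+\mathbb Ra_2$ and its three lines $\mathbb Ra_i$. On this plane $\omega$ is a real form multiplied by the unit $\omega(a_1,a_2)$. The lattices $\mathcal S_{\mathcal O}$ and $\mathcal T$ are the $\mathcal O$-spans of the corresponding real sheaves. The construction of $\beta$ is local and natural, so $\beta_x$ is a unit times a real isomorphism. Hence it maps $\mathcal S_{\mathcal O,x}$ onto $\mathcal T_x$.

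Now let $x$ be arbitrary. For each $p\in\operatorname{Br}(\sigma(x))$ there are simple points arbitrarily near $x$ with median $p$. Modulo $s$, restriction to such a point is the $p$-th coordinate projection of $\mathbb R^{\operatorname{Br}(\sigma(x))}$. These projections are jointly injective. So an element of $\mathcal T_x\otimes\mathbb K$ is integral whenever its restrictions to nearby simple points are integral. This gives $\beta(\mathcal S_{\mathcal O})\subset\mathcal T$.

Compatibility with the same projections shows that $\beta_x$ is diagonal modulo $s$. Its $p$-th entry equals its value at every nearby simple point with median $p$. Thus $\beta$ reduces to multiplication by a locally constant, nowhere zero function on $Y^\circ$.

**V) Conclusion.** Apply Lemma 2.2, with $r=2$, to $R\Gamma_c(W^\circ;\mathcal S_{\mathcal O})$ and the pairing given by $\beta$. Modulo $s$ this is the cup product on $H^*(Y,\partial Y)$, multiplied by a nonzero constant on each component. Its radical is the image of $H^*(\partial Y)$. Step III identifies the signature over $\mathbb K$. ∎

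## 5. Manifolds with Exponentially Large Invariant

**Lemma 5.1.** *If $\Sigma\to\Sigma_0$ is a connected cover of degree $m$, then $|\operatorname{sign}(\Sigma;E)|=2m$.*

*Proof.* Each oriented boundary line of the universal cover runs along a reduced path in $T$. The line attached to its forward end defines a flat line subbundle $\lambda\subset E|_{\partial\Sigma}$. By (2), its holonomy around each boundary circle has nonzero valuation. Hence $H_0(\partial\Sigma;\lambda)=0$ and $H_0(\Sigma;E)=0$. The Euler characteristic gives $\dim H_1(\Sigma;E)=2m$.

The spine of $\Sigma$ has $2m$ vertices. Join each vertex $p$ to the boundary through its three corners. The three boundary paths leave $p$ by different edges, so their lines have a basic relation $(a_1,a_2,a_3)$ with median $p$. Put these coefficients on the legs of the tripod. Its boundary is a $0$-chain with coefficients in $\lambda$. We can therefore close it up inside $\partial\Sigma$, with coefficients in $\lambda$, to a cycle $z_p$.

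Since $\lambda$ is isotropic, intersections in a collar of the boundary contribute nothing. Distinct cycles $z_p$ are therefore orthogonal. Away from the collar, a tripod meets a small translate of itself once, on two different legs. So $z_p\cdot z_p=\pm\omega(a_1,a_2)$. The sign is the same for all $p$, because the edges are numbered in cyclic order. The form is thus definite of rank $2m$. ∎

*Proof of Theorem 1.3.* **I) Construction.** Let $A_0$ be the boundary connected sum of two copies of $S^1\times D^5$, identified up to homotopy with $\Gamma$. Choose in its boundary an *outgoing* copy of $S^1\times D^4$ whose core is homotopic to $\partial\Sigma_0$.

In the boundary of $A=S^1\times D^5$ choose two disjoint copies of $S^1\times D^4$. The *incoming* one is $S^1$ times a hemisphere. The core of the *outgoing* one winds three times around $S^1$. Parametrize them with opposite orientations. Obtain $A_j$ from $A_{j-1}$ by gluing the incoming region of a new copy of $A$ to the last outgoing region. Each step attaches a collar, so $A_j\cong A_0$. The last outgoing circle winds $3^j$ times around $\partial\Sigma_0$.

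There is a cover $\Sigma_j\to\Sigma_0$ of degree $3^j$ with connected boundary. To obtain it, let the two generators act on $\mathbb Z/3^j$ by $x\mapsto x+1$ and $x\mapsto-x$. Their commutator is translation by $\pm2$, which is a single cycle. Let $\mathrm{K3}$ be a K3 surface, and put
$$W_j=A_j\cup_{S^1\times D^4}(\Sigma_j\times\mathrm{K3}),\qquad M_j=\partial W_j.$$
Here the last outgoing region is glued to $\partial\Sigma_j\times D^4$. The maps of the two pieces to $\Gamma$ agree up to homotopy on this region, and so define $\varphi_j$ on $W_j$.

The manifold $M_j$ is obtained from $\partial A_0$ by replacing a copy of $S^1\times D^4$ with $S^1\times(\mathrm{K3}\setminus\operatorname{int}D^4)$. Its fundamental group is $\mathbb F$. Its homology is $H_*(\partial A_0)\oplus(H_*(S^1)\otimes H_2(\mathrm{K3}))$.

**II) The invariant.** Both $A_j$ and $S^1\times D^4$ have the homotopy type of graphs. Therefore
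$$H_3(W_j;E)=H_3(\Sigma_j\times\mathrm{K3};E)=H_1(\Sigma_j;E)\otimes H_2(\mathrm{K3}),$$
compatibly with intersection forms. Since $\operatorname{sign}(\mathrm{K3})=-16$, Lemma 5.1 gives $|\rho(M_j,\varphi_j)|=32\cdot3^j$.

**III) Stable parallelizability.** Choose $x\in\mathrm{K3}\setminus D^4$. Both $A_j$ and $\Sigma_j\times(\mathrm{K3}\setminus x)$ are parallelizable. If necessary, twist the last gluing by the generator of $\pi_1SO(4)$, so that their parallelizations match. Then $M_j$ is stably parallelizable away from the circle $\gamma=\partial\Sigma_j\times x$.

The obstruction in $H^4(M_j;\pi_3SO)\cong H_1(M_j;\mathbb Z)$ is consequently a multiple of $[\gamma]$. This class vanishes, because $\gamma$ represents a power of a commutator. Since $\pi_4SO=0$, there is no further obstruction.

**IV) Geometry.** The manifold $M_j$ is a chain of $j+2$ blocks glued along copies of $S^1\times S^3$. Only four blocks occur as $j$ varies: a first block, a middle block, and two possible last blocks. By Whitney's theorem, embed each in $I\times\mathbb R^{10}$, as a cylinder over a fixed $S^1\times S^3$ near its boundary. Concatenation gives
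$$M_j\subset[0,j+2]\times D_C^{10},$$
with reach at least $c$, volume at most $Cj$, and uniform local bounds on all derivatives. The normal bundle is stably trivial and has rank $6>5$, so it is trivial. ∎

# Part II. Degree and Condition Number Bounds

## 6. Framings of Polynomial Size

### 6.1. Finite Models for Null-Homotopic Maps

Fix $m$ and a finite simply connected complex $Q$. Let $z_i$ be finitely many integer cocycles on $Q$, of degrees $q_i\ge2$. Assume that the homotopy fibre $\Phi$ of
$$(z_i):Q\to\prod_iK(\mathbb Z,q_i)$$
has finite homotopy groups in degrees at most $m+1$. We identify cochains with their Whitney forms.

Let $f:X\to Q$ be simplicial, with $X$ finite of dimension at most $m$. A semialgebraic null-homotopy $H$ of $f$ gives real cochains
$$b_i(H)(\sigma)=\pm\int_{\sigma\times I}H^*z_i,\qquad\delta b_i(H)=f^*z_i.$$
Let $X_L$ be the edgewise subdivision of $X$ at scale $1/L$, and let $g:X_L\to X$ be a simplicial approximation of the identity. The next lemma is a version of the arguments of [FW, CDMW], with the dependence on $X$ made explicit.

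**Lemma 6.1.** *There are an integer $a\ge1$, a finite $\Delta$-complex $U$, and a null-homotopic map $u:U\to Q$, simplicial on each simplex, that depend only on $Q$, the $z_i$ and $m$ and have the following property. Suppose that, for some $H$ and some integer $L\ge1$, each set*
$$b_i(H)+\delta C^{q_i-2}(X;\mathbb R)+a\,Z^{q_i-1}(X;\mathbb Z)$$
*contains a cochain $b_i'$ with $\|b_i'\|_\infty\le L$. Then $fg$ factors through $u$ by a map that sends simplices of $X_L$ affinely onto simplices of $U$.*

*Proof.* **I)** Use the standard model of $\Phi$. A simplex is a simplicial map $\Delta^j\to Q$, together with integer primitives of the pullbacks of the $z_i$.

Deform $H$, relative to its ends, to a cellular map. This changes each $b_i(H)$ by a real coboundary and makes it integral. The pair $(f,b(H))$ is then a null-homotopic map $X\to\Phi$. Adding integer coboundaries preserves its homotopy class. Adding $a$ times integer cocycles replaces the class by a composite
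$$X\to\prod K(\mathbb Z,q_i-1)\xrightarrow{\ a\ }\prod K(\mathbb Z,q_i-1)\to\Phi.$$
Multiplication by a prime $p$ kills the reduced mod $p$ cohomology of this product. Hence any reduced class with finite coefficients is killed by multiplication by some integer. Induction over the homotopy groups of $\Phi$ gives an $a$ for which all these composites are null-homotopic.

So there are integer primitives $b_i$, differing from the $b_i'$ by real coboundaries, such that $(f,b):X\to\Phi$ is null-homotopic.

**II)** Let $w:C^*(X;\mathbb R)\to C^*(X_L;\mathbb R)$ be integration of Whitney forms. The straight-line homotopy gives $g^*-w=\delta h+h\delta$, where $h$ is bounded in supremum norm independently of $X$ and $L$. Hence
$$g^*b_i=wb_i'+hf^*z_i+\delta y_i$$
for real cochains $y_i$. Since $q_i\ge2$, we have $\|wb_i'\|_\infty\le C$. Therefore $g^*b_i-\delta\lfloor y_i\rfloor$ is an integer primitive bounded by a constant. It follows that $fg$ lifts to a fixed finite subcomplex $U_0\subset\Phi$, and that the lift is null-homotopic in $\Phi$.

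**III)** We choose finite lists of null-homotopies in $\Phi$ of the simplices of $U_0$, by induction on dimension. Consider a $j$-simplex and a compatible choice of listed homotopies on its faces. List one extension over $\Delta^j\times I$ in each homotopy class relative to the boundary. There are finitely many, since $\pi_{j+1}\Phi$ is finite.

The listed homotopies are the simplices of a finite $\Delta$-complex $U$, which comes with a null-homotopic map to $\Phi$ and so to $Q$. Any null-homotopy of a simplicial map $X_L\to U_0$ can be deformed, one skeleton at a time, into one made of listed homotopies. This is the required factorization. ∎

Fix once a semialgebraic null-homotopy of $u$. If $X$ is a small triangulation and $L\le V^C$, then the factorization is small, and $f$ has a small null-homotopy.

### 6.2. The Bound for Framed Manifolds

**Lemma 6.2.** *Let $Y$ be a framed $4$-manifold, with $q$ bounded. If $\partial Y$ and its framing are small, then $|\operatorname{sign}Y|\le V^C$.*

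*Proof.* Take $q\ge6$ and $m=q+3$. The framing of $Y$ gives a null-homotopy of a small map $h:S^m\to S^q$. Let $f$ be the simplicial map of Lemma 2.1. By Serre's finiteness theorem, Lemma 6.1 applies to $Q=S^q$ and a fundamental cocycle $z$.

Delete a point in the interior of a top simplex of $S^m$, and contract the remaining $\mathbb R^m$ linearly. This is a small null-homotopy of $f$ on the $(m-1)$-skeleton. By Crofton's formula, it gives a primitive of $f^*z$ bounded by $V^C$. Any two primitives differ by a coboundary, because $H^{q-1}(S^m)=0$. Thus $f$, and hence $h$, has a small null-homotopy.

The two null-homotopies together define a map $S^{q+4}\to S^q$. Its generic fibre is $Y\cup Y'$, with $Y'$ small. This fibre bounds, since $\pi_{q+4}(S^q)=0$. Additivity gives $|\operatorname{sign}Y|=|\operatorname{sign}Y'|\le V^C$. ∎

**Proposition 6.3.** *If a closed $5$-manifold $Z$ has a small framing, then $|\rho(Z,\varphi)|\le V^C$ for every $\varphi:Z\to\Gamma$.*

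*Proof.* **I)** Take $q\ge7$ and $m=q+5$. Let $h:S^m\to S^q$ be the collapse map, and make the base point a vertex of $S^q$. Extend $\varphi$ to $Z\times\mathbb R^q\subset S^m$.

The small homotopy of Lemma 2.1 joins $h$ to a simplicial map $f$, and is stationary outside $Z\times\mathbb R^q$. Its fibre over a generic point $y$ is a small cobordism over $\Gamma$ from $Z$ to $Z'=f^{-1}(y)$. The twisted signature of this cobordism is at most twice its number of simplices. So it suffices to bound $\rho(Z',\varphi)$.

The polyhedron $Z'$ has a small triangulation. It also has a small framing, because $f$ is a product over the open simplex containing $y$, by rescaling of barycentric coordinates.

**II)** The map $(f,\varphi):S^m\to S^q\wedge\Gamma_+$ is null-homotopic, since $\pi_5^s=\pi_4^s=0$. Choose a null-homotopy that is stationary near its ends. Approximate its $S^q$-component by a piecewise linear map, keeping it fixed near the ends. For a generic $y$ away from the base point, the fibre $W$ is a framed null-cobordism of $Z'$ over $\Gamma$. It has a piecewise linear collar, so the small triangulation of $Z'$ extends to $W$.

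The framing of $W$ and the small framing of $Z'$ give two trivializations of $f$ over a ball around $y$. They differ by a semialgebraic family $\psi_v$ of homeomorphisms of $Z'$, with $\psi_0=\mathrm{id}$. Insert the family $\psi_{tv}$, $t\in I$, along an additional collar. The framing of $W$ now restricts to the small framing of $Z'$.

**III)** Form the $4$-manifold $Y$ of Section 4. Its boundary has at most $V^C$ cells. Combining $Y\times\mathbb R^2\to W$ with the framing of $W$ gives a local homeomorphism
$$J:Y\times\mathbb R^{q+2}\to S^m\times[0,1),$$
which is small on the boundary. Let $e:Y\to\mathbb R^9$ be an embedding that is linear on the barycentric subdivision of $Y$. Consider
$$(x,v,v')\mapsto\big(J(x,v),\ e(x)+v'\big),\qquad v'\in\mathbb R^9.$$
This is a local homeomorphism, and it is injective on the compact set $Y\times0\times0$. So it is an embedding when $v$ and $v'$ are restricted to sufficiently small balls. Since $S^m\times\mathbb R^9$ embeds as an open subset of $S^{m+9}$, we obtain a framing of $Y$ that is small on the boundary.

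Apply Lemma 6.2 to the union of the components with $\epsilon_i=1$, and to the union of the others. Theorem 4.1 gives $|\operatorname{sign}(W;E)|\le V^C$. ∎

### 6.3. The Degree Bound

**Proposition 6.4.** *Let $P$ consist of $N-5$ polynomials of degree at most $d$ on $\mathbb R^N$. Let $Z$ be a compact component of $Z(P)$ along which $\operatorname{Jac}P$ has full rank. Then $|\rho(Z,\varphi)|\le(2d)^{CN}$ for every $\varphi$.*

*Proof.* Put $V=(2d)^N$. We construct a small framing of a copy of $Z$ in $\mathbb R^{12}$.

**I)** Adding variables and linear equations, assume $N\ge12$. Subtract a generic constant close to zero from $P$. The whole zero set becomes regular, and $Z$ persists up to diffeomorphism. In generic coordinates $(x,x')\in\mathbb R^{12}\times\mathbb R^{N-12}$, projection to $x$ embeds $Z(P)$ properly. The image is small by elimination of quantifiers. So is its component $Z_1$, the image of $Z$.

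**II)** The $(N-5)\times(N-12)$ matrix $A(z)=\partial P/\partial x'(z)$ is injective for $z\in Z$. Non-injective matrices have codimension $8$. So for a generic constant matrix $A_1$, the matrices $A_t=(1-t)A+tA_1$ are injective on $Z\times I$. Put $\Pi(z,t)=\ker A_t(z)^\top$, a $7$-plane.

A generic linear map $\ell:\mathbb R^{N-5}\to\mathbb R^{13}$ is injective on all these planes, since failure has codimension $7>\dim(Z\times I)$. The images of $\Pi(z,t)$ under
$$v\mapsto\big((1-t)(\partial P/\partial x)^\top v,\ t\,\ell v\big)\in\mathbb R^{25}$$
form a continuous family of $7$-planes. At $t=0$ they are the normal planes of $Z_1$, and at $t=1$ they are constant.

This null-homotopy of the Gauss map is small. Indeed, its graph is described by the condition $x\in Z_1$ and the existence of $x'$ and seven vectors of $\Pi(z,t)$ whose images form an orthonormal basis of the plane. After summing squares, the latter is one equation of degree $O(d)$ in $O(N)$ existential variables. The lift to the oriented Grassmannian $Q$ is a connected component of a small set, so it is small as well.

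**III)** Lemma 6.1 applies to $Q$, with $m=5$ and a cocycle representing $p_1$. Let $f$ be the simplicial map given by Lemma 2.1 for the Gauss map. By step II and Crofton's formula, we may take $L\le V^C$.

Fix a semialgebraic frame of the tautological bundle pulled back by the null-homotopic map $u$. Pull it back to $Z_1$. The triangulation of $Q$ is fine, so orthogonal projection turns it into a frame of the normal bundle of $Z_1$. This frame is small, and the tubular neighbourhood theorem gives a small framing. Proposition 6.3 concludes the proof. ∎

## 7. Proofs of the Main Results

### 7.1. From Condition Number to Degree

In fixed dimension, a sharper degree estimate is proved in [LS]. We need explicit dependence on the number of variables.

**Lemma 7.1.** *Let $F:D_2^N\to\mathbb R^{N-l}$ satisfy $\|F\|_{C^2}\le1$, and let $0<\eta<1$. There is a polynomial system $P$ of degree at most $CN/\eta^2$ with $\|P-F\|_{C^1}\le\eta$ and $\|P\|_{C^2}\le C$.*

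*Suppose moreover that $Z\subset Z(F)$ is a closed connected $l$-manifold along which $\sigma_{\min}(\operatorname{Jac}F)\ge1/k$. If $\eta\le c/k^2$, then $Z(P)$ has a regular component diffeomorphic to $Z$. The constants are absolute.*

*Proof.* For unit vectors $\theta$ and $2\le r\le5/2$, set
$$F(r\theta)=3F((4-r)\theta)-2F((6-2r)\theta),$$
and multiply by a radial cutoff. This extends $F$ to a $C^1$ map supported in $D_3^N$. The map and its derivative are $C$-Lipschitz.

Convolve with the probability density proportional to $(1-\|x\|^2/36)_+^j$. On $D_3^N$ the result is a polynomial of degree at most $2j$, with $C^2$ norm at most $C$. The density has second moment at most $18N/j$. So the $C^1$ error is at most $C\sqrt{N/j}$.

On the $(c/k)$-neighbourhood of $Z$, Taylor's formula gives
$$\sigma_{\min}(\operatorname{Jac}F(x))\ge\frac1{2k},\qquad\|F(x)\|\ge\frac{\operatorname{dist}(x,Z)}{2k}.$$
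If $\eta$ is a small enough multiple of $k^{-2}$, all the maps $F+t(P-F)$ are submersions on this neighbourhood and have no zeros on its boundary. Ehresmann's theorem applies. ∎

*Proof of Theorem 1.2.* The first bound is Proposition 6.4. By Lemma 7.1, we may replace $d$ in it by $CNk^4$, which gives the second. ∎

### 7.2. The Lower Bounds

In this subsection and the next, constants may depend on $n$.

*Proof of Theorem 1.1(3).* **I)** For $l=5$ start with $M_j$, and for $l>5$ with $M_j\times S^{l-5}$. To embed the latter, choose a unit normal field $e$ on $M_j$ block by block. This is possible because the normal rank is $6$. Then use
$$(x,y_0,y')\mapsto(x+cy_0e(x),\ cy')\in\mathbb R^{11}\times\mathbb R^{l-5}.$$
The normal bundle is isomorphic to the pullback of that of $M_j$, so it is trivial.

The manifold lies in $[0,j+2]\times D_C^{n-1}$. Bend this tube along a path that visits the cells of a cubical grid, using finitely many shapes of straight pieces and corners. It fits in a cube of side $Cj^{1/n}$ and keeps uniform local bounds. After scaling by $C\tau$, we obtain $M\in\mathcal G_n(l,\tau)$ with $j=\lfloor c\tau^{-n}\rfloor$.

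**II)** Let $l=5$, and let a component of $Z\in\mathcal H_n(5,d,k)$ be homotopy equivalent to $M$. It is a compact connected semialgebraic subset of a $5$-manifold and has $H_5\ne0$. So it is a closed manifold. Proposition 3.3 and Theorems 1.2 and 1.3 give
$$32\cdot3^j\le\min\{2d,2nk\}^{Cn},\tag{6}$$
which is the claim.

**III)** Let $l>5$. Let $g:M\to\mathbb R^{l-5}$ be the coordinate $y'$. Its zero set is regular and consists of two copies of $M_j$. Extend $g$ by nearest point projection to the $\tau/3$-neighbourhood of $M$, and cut it off outside. Then $\|g\|_{C^1}\le C\tau^{-1}$ and $\|g\|_{C^2}\le C\tau^{-2}$.

Suppose that $Z(P)\cap D_2^n\in\mathcal H_n(l,d,k)$ fits $M$, with $\|P\|_{C^2}=1$, and let $Z_0$ be the graph. The zero set of $g|_{Z_0}$ is again two copies of $M_j$. Wherever $\|g\|\le1/2$ on $Z_0$, the differential of $g|_{Z_0}$ has least singular value at least $c/\tau$.

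By Lemma 7.1, we may replace $g$ by a polynomial of degree at most $C\tau^{-4}$ without changing the diffeomorphism type or the regularity of this zero set. So $M_j$ is a regular component of a system of degree at most $\max(d,C\tau^{-4})$.

Also, the system $(P,\tau^2g)$ has bounded $C^2$ norm, and its least singular value on this zero set is at least $c\tau/k$. By Lemma 7.1, $M_j$ is a regular component of a system of degree at most $C(k/\tau)^4$. Apply Proposition 6.4 to both systems. For small $\tau$, the powers of $\tau$ are absorbed by the exponential. ∎

### 7.3. The Upper Bounds

*Proof of Theorem 1.1(1) and (2).* **I) A Lipschitz frame.** Rescale $M$ by $1/\tau$, so that its reach is at least $1$. It has a $C$-bi-Lipschitz triangulation $X$ with $V\le C\tau^{-n}$ simplices, whose mesh is any prescribed small constant [BKW].

Let $Q$ be the Grassmannian of oriented $(n-l)$-planes in a sufficiently large Euclidean space, finely triangulated. The Gauss map has a simplicial approximation $f:X\to Q$. It is null-homotopic because the normal bundle is trivial. Let the $z_i$ represent the polynomial generators of $H^*(BSO(n-l);\mathbb Q)$, taken among the Pontryagin and Euler classes. Then Lemma 6.1 applies.

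Each row of a coboundary matrix of $X$ has at most $l+1$ nonzero entries, all $\pm1$. By Hadamard's inequality, its minors are at most $e^{CV}$. Cramer's rule gives a real primitive $b_i^0$ of $f^*z_i$, and a basis of the real cocycles consisting of integer vectors, all bounded by $e^{CV}$. Expand $b_i(H)-b_i^0$ in this basis and reduce the coefficients modulo $a$. This shows that Lemma 6.1 holds with $L\le e^{CV}$.

If $l\le4$, only $p_1$ has $q_i-1\le l$. For $l=4$, the coboundary $C^3\to C^4$ is the incidence matrix of the oriented dual graph, whose minors are $0$ or $\pm1$. For $l\le3$ it is zero. The same argument then gives $L\le CV$.

Fix a piecewise linear approximation to an orthonormal frame of the tautological bundle pulled back to $U$. Pull it back to $M$, project to the normal spaces, and orthonormalize. We obtain a locally $CL$-Lipschitz family of matrices $A(x):\mathbb R^n\to\mathbb R^{n-l}$ with orthonormal rows and kernel $T_xM$.

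**II) A defining map.** Let $r=c_0/L$, with $c_0$ a small constant, and choose a maximal $r$-separated set $\{x_i\}\subset M$. In $B(x_i,10r)$, the manifold is a graph over $T_{x_i}M$. So it has an equation $G_i=0$ with
$$\|\operatorname{Jac}G_i-A(x_i)\|\le Cr,\qquad\|D^2G_i\|\le C.$$
On the $2r$-neighbourhood of $M$, take a partition of unity $\chi_i$ supported in the balls $B(x_i,4r)$, with first and second derivatives bounded by $C/r$ and $C/r^2$. Put $G=\sum\chi_iG_i$.

On overlaps, $G_i-G_j$ vanishes on $M$ and has derivative at most $Cc_0$. So its size is at most $Cc_0r$. Writing $\pi$ for the nearest point projection, we get
$$G|_M=0,\qquad\|\operatorname{Jac}G(x)-A(\pi x)\|\le Cc_0\le\tfrac1{10},\qquad\|D^2G\|\le C/r.$$
In particular, $\|G(x)\|\ge\frac9{10}\operatorname{dist}(x,M)$.

Fix a smooth map $\Psi:\mathbb R^{n-l}\to\mathbb R^{n-l}$ that has $0$ as a regular value, vanishes at $0$, and equals a nonzero constant outside the unit ball. Put $F=\Psi(G/r)$, extended by that constant. Then $M$ is a union of components of $Z(F)$. After scaling back,
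$$K(F)\le k_0:=C(L/\tau)^2.$$

**III) Approximation.** Normalize $F$ and apply Lemma 7.1 with $\eta=ck_0^{-3}$. The system $P$ has degree at most $Ck_0^6$, and $K(P)\le Ck_0$. By the implicit function theorem on the normal disks, its zero set near $M$ is a normal graph of height at most $C\eta k_0$ and slope at most $C\eta k_0^2$. So it fits $M$. The two bounds on $L$ give the two statements. ∎

### 7.4. Consequences for Testing

*Proof of Corollary 1.4.* **I)** For large $n$ and $j=\lfloor e^{cn}\rfloor$, random choice gives $j+10$ unit vectors $x_i\in\mathbb R^{n-10}$, $-3\le i\le j+6$, whose pairwise inner products have absolute value at most $1/100$. Fix a smooth $\chi\ge0$, supported in $[-2,2]$, with $\sum_i\chi(t-i)=1$ and $\sum_ii\,\chi(t-i)=t$. The hat function convolved with an even mollifier has these properties. Put
$$\gamma(t)=\sum_i\chi(t-i)x_i,\qquad0\le t\le j+2.$$
Any two values of $\gamma$ involve at most eight of the $x_i$, and these are nearly orthonormal. So $\gamma$ has bounded $C^2$ norm, and
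$$\|\gamma(t)-\gamma(t')\|\ge c\min(1,|t-t'|),$$
with absolute constants. The image of $M_j$ under $(t,y)\mapsto(\gamma(t),y)$ therefore lies in a ball of bounded radius and has reach at least $c$. Its normal bundle is stably trivial of rank greater than $5$, hence trivial. Rescale it into $D_1^n$. The constant in (6) is absolute, so (6) proves part (1).

**II)** Fix a small constant $\eta$. Since $\operatorname{vol}M\le C\tau^{5-n}$ and $k\ge1/\tau$, a ball of radius $\eta/(2k)$ centred on $M$ has probability at least $c\tau^{n-5}k^{-5}$. If the bound in part (2) fails, with a small enough constant, then every point of $M$ is within $\eta/k$ of $Z$.

For $z,z'\in Z$, Taylor's formula gives
$$\operatorname{dist}(z'-z,T_zZ)\le\tfrac k2\|z'-z\|^2.\tag{7}$$
So the nearest point projection $\pi:M\to Z$ is well defined and smooth. Apply (7) to the projections of points of $M$ at distance $\sqrt\eta/k$ from each other. It shows that $T_xM$ makes an angle at most $C\sqrt\eta$ with $T_{\pi x}Z$. Hence $\pi$ is a local diffeomorphism.

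It is also injective. If $\pi x=\pi x'$ with $x\ne x'$, then $x'-x$ is normal to $Z$. But its length is at most $2\eta\tau$, so it is nearly tangent to $M$, a contradiction. Thus $M$ is diffeomorphic to a component of $Z$. After decreasing $c$, this contradicts Theorem 1.1(3). ∎
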